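\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\topn}[1]{\lVert #1\rVert_{(M)}}
\newcommand{\gauge}[1]{\lVert #1\rVert_{\mathcal G}}

\title{Pruned Networks Learn Sparse Features Optimally: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
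Vural and Erdogdu proved that a two-layer ReLU network, pruned and then trained by gradient descent, learns a polynomial index model $y=\sigma^*(V^\top x)+\epsilon$ from $\tilde O(d^{\alpha k^\star})$ samples. Here $d^\alpha$ is the effective sparsity of $V$ and $k^\star$ is the information exponent. We give a short, self-contained proof of their single-index and multi-index theorems. It treats the same algorithm under the same assumptions, with one sample reused in every stage.

A single application of Bernstein's inequality controls pruning, the gradient step and generalization. The pruning rule is analyzed by comparing two scores. The trained neurons are coupled to a fixed distribution on $\R^r$, which reduces approximation to finite-dimensional linear algebra. No tensor calculus, VC theory, Rademacher complexity or anti-concentration is needed. We also derive the accompanying Correlational Statistical Query (CSQ) lower bound from an explicit family of targets.
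\end{abstract}

\section{Introduction}

Pruning removes connections from a neural network, and it has long been used to obtain small models that predict well \cite{LDS89,HPTD15}. Vural and Erdogdu \cite{VE24} identified a setting in which its statistical benefit can be proved. The response depends on a Gaussian input $x\in\R^d$ through a few directions, and these directions are concentrated on about $d^\alpha$ coordinates. Their algorithm selects coordinates by comparing gradient magnitudes, takes one gradient step on the first layer, and then fits the second layer. It needs $\tilde O(d^{\alpha k^\star})$ samples. For $\alpha\le 1/2$, this is the rate indicated by their CSQ lower bound.

The algorithm is easy to describe, but its analysis fills most of a 75-page paper. The selected coordinates depend on the training data, the sparsity is only approximate, and the distribution of the trained neurons changes with the dimension. Each of these issues receives its own machinery. This leads us to ask:
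\begin{center}
\emph{How much of this machinery does the guarantee for pruning require?}
\end{center}
We show that textbook concentration inequalities and linear algebra are enough. Our contributions are as follows.
\begin{itemize}
\item We reprove the single-index and multi-index guarantees of \cite{VE24} (Theorems~\ref{thm:single} and~\ref{thm:multi}) for all sparsity parameters, all information exponents and arbitrarily small polynomial width. Both follow from one quantitative statement, Theorem~\ref{thm:main}. Its proof consists of the six lemmas in Appendices~\ref{app:hermite}--\ref{app:feature} and uses no result of \cite{VE24}.
\item The proof removes steps of the original argument. We never show that the gradients are approximately sparse, never invert a moment tensor, and never bound the norm of the trained second layer. Section~\ref{sec:tech} explains why these steps can be dropped.
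\item We reprove the CSQ lower bound (Theorem~\ref{thm:csq}), with graphs of polynomials over a finite field in place of a random packing.
\end{itemize}

\subsection{Related Work}

\textbf{Pruning and sparse index models.} The model, the algorithms and Theorems~\ref{thm:csq}, \ref{thm:single} and~\ref{thm:multi} are due to \cite{VE24}, and we know of no other proof of the two upper bounds. We keep the outline of their argument: locate the coordinates, describe the features, exhibit a good second layer, and compare the trained one with it. Chen et al.\ \cite{CWL25} later obtained rates governed by the generative exponent. They use a different algorithm with fresh batches, and recover a single direction with $o(\sqrt d)$ nonzero entries. Their result does not contain the theorems considered here.

\medskip\noindent
\textbf{Feature learning with one gradient step.} The role of the information exponent in gradient methods was established in \cite{BGJ21}. One large first-layer step followed by ridge regression was studied in \cite{DLS22,BES22}, and a general framework for features produced by gradients is given in \cite{SWL23}. From \cite{DLS22} and \cite{VE24} we take the Hermite expansion of the gradient, and the idea of using random biases to turn ReLUs into powers.

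\medskip\noindent
\textbf{Random feature approximation.} Polynomials are written as averages of random features in \cite{YS19,DLS22}. Our version produces monomials by differentiating in the weight, a device from \cite{LLPS93}. Sampling from such an average is Maurey's argument \cite{Bar93}, which we use in the high-probability form of \cite{RR08}.

\medskip\noindent
\textbf{Sparsity and designs.} Thresholding an $\ell_q$ ball, taking a union bound over supports, and choosing a penalty that dominates the sampling error are standard in high-dimensional statistics \cite{RWY11,NRWY12}. The set system in our lower bound is the design of \cite{NW94}, used for compressed sensing in \cite{DeV07}. The counting step is from \cite{Szo09}, as adapted in \cite{DLS22}.

\section{Preliminaries}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\Phi$ for the standard normal distribution function. For $I\subseteq[d]$, the vector $u|_I$ agrees with $u$ on $I$ and is zero elsewhere; for matrices, the restriction acts on rows. The length of the $M$ largest entries of $u$,
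\[
\topn{u}\coloneqq\max_{|I|\le M}\norm{u|_I},
\]
is a norm. The Hermite polynomials are defined by $e^{ts-t^2/2}=\sum_{j\ge0}\He_j(s)t^j/j!$. We put $L\coloneqq\log d$, and $\tilde O$ hides powers of $L$. The average over the training sample is $\E_n$. When applied to a function of $(x,y)$, the symbol $\E$ integrates over a fresh pair only.

\medskip\noindent
\textbf{Statistical model.} We observe $n$ independent copies of
\[
y=\sigma^*(V^\top x)+\epsilon,\qquad x\sim\cN(0,I_d),\qquad V\in\R^{d\times r},\quad V^\top V=I_r .
\]
The noise has sub-Gaussian norm $O(1)$ and satisfies $\E[\epsilon\mid x]=0$. The link $\sigma^*$ is a polynomial of degree $p$ with mean zero and variance one under $\cN(0,I_r)$. Both $p$ and $r$ are fixed. For $q\in[0,2)$, sparsity is measured through the rows of $V$ by $\norm{V}_{2,q}^q\coloneqq\sum_i\norm{V_{i*}}^q$, which for $q=0$ is the number of nonzero rows. The algorithm appends an independent Gaussian coordinate to the input, so in its analysis we take $V_{d*}=0$.

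\medskip\noindent
\textbf{Two-layer neural networks.} With $\phi(t)=\max\{t,0\}$, the network and its empirical risk are
\[
\hat y(x;a,W,b)=\sum_{j=1}^{2m}a_j\phi(\ip{W_j}{x}+b_j),\qquad R_n(a,W,b)=\tfrac12\E_n\big(\hat y(x;a,W,b)-y\big)^2 .
\]
In a \emph{symmetric initialization}, the neurons $j\le m$ receive independent $a_j\sim\mathrm{Unif}\{\pm1\}$, $b_j\sim\cN(0,1)$ and unit vectors $W_j$. Each has a twin with parameters $(-a_j,W_j,b_j)$, so the initial network is zero.

\section{Limits of Correlational Methods: CSQ Lower Bounds}

A CSQ algorithm learns a target $f$ by submitting functions $h$ with $\norm{h}_{L^2}\le1$. Each query returns $\E[h(x)f(x)]$ up to an adversarial error $\tau$. Let $\mathcal F_{r,k}$ be the class of functions
\[
x\mapsto\frac1{\sqrt{r\,k!}}\sum_{j=1}^r\He_k(\ip{V_{*j}}{x}),\qquad V^\top V=I_r,\quad\norm{V}_{2,q}^q\le r^{q/2}d^{\alpha(1-q/2)} .
\]

\begin{theorem}[{\cite[Theorem 3.1]{VE24}}]\label{thm:csq}
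Fix $r,k\ge1$, $q\in[0,2)$ and $\alpha\in(0,1)$. Suppose that a CSQ algorithm learns $\mathcal F_{r,k}$ to a nontrivial constant squared error $\varepsilon_0$, meaning $\varepsilon_0<1$, or $\varepsilon_0<2$ if its output has unit norm. Then, for large $d$, either $\tau=\tilde O(d^{-(\alpha\wedge\frac12)k/2})$ or the algorithm makes $d^{\Omega(\log d)}$ queries.
\end{theorem}

The proof is in Appendix~\ref{app:csq}. Under the customary heuristic $\tau\approx n^{-1/2}$, this corresponds to $d^{(\alpha\wedge\frac12)k}$ samples. As in \cite{VE24}, the word ``optimal'' refers to this benchmark.

\section{Training Procedure: Prune, Step and Fit}

We recall the procedure of \cite{VE24}. At a symmetric initialization, the gradient of $R_n$ in the weight of a neuron $(a,w,b)$ is $-a\,g(w,b)$, where
\[
g(w,b)\coloneqq\E_n\big[yx\one_{H(w,b)}\big],\qquad H(w,b)\coloneqq\{x:\ip{w}{x}+b>0\}.
\]
Replacing $t\mapsto\phi(t+b)$ by its even or odd part replaces $g$ by
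\[
g^\pm(w,b)\coloneqq\tfrac12\big(g(w,b)\mp g(-w,b)\big).
\]
Algorithm~\ref{alg:prune} evaluates these gradients at $\tilde e_i\coloneqq ce_i+\sqrt{1-c^2}\,e_d$ for $i<d$, and at $\tilde e_d\coloneqq e_d$.\footnote{Where the pseudocode of \cite{VE24} admits several readings, we follow their proofs: the signs in $g^\pm$ are those of their Appendix~E, the scores are Frobenius norms, and Line 3 uses $\tilde e_d$. Rescaling all scores does not affect the output.} Since $V^\top\tilde e_i=cV_{i*}$, the gradient at $\tilde e_i$ is large when the $i$th row of $V$ is large.

\begin{algorithm}[ht]
\caption{PruneNetwork \cite{VE24}}\label{alg:prune}
\begin{algorithmic}[1]
\State Draw $b_1',\dots,b_m'\sim\cN(0,1)$ independently.
\State For $i\in[d]$, compute the scores $S_i^\pm=\big(\frac1m\sum_{j\le m}\topn{g^\pm(\tilde e_i,b_j')}^2\big)^{1/2}$.
\State Pick $j$ with $b_j'\ge0$. Let $J_0$ index the $M$ entries of $g^-(\tilde e_d,b'_j)$ of largest magnitude ($J_0=\emptyset$ if there is no such $j$).
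\State Let $J_+$ and $J_-$ index the $M$ largest scores $S_i^+$ and $S_i^-$, respectively.
\State \textbf{Return} $J=J_0\cup J_+\cup J_-$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Gradient-based training \cite{VE24}}\label{alg:train}
\begin{algorithmic}[1]
\State Compute $J$ by Algorithm~\ref{alg:prune}.
\State Draw a fresh symmetric initialization $(a^{(0)},W^{(0)},b^{(0)})$, with $W_j^{(0)}$ uniform on the unit sphere of $\R^J$.
\State Set $W_j^{(1)}=W_j^{(0)}-\eta_1\big(\nabla_{W_j}R_n(a^{(0)},W^{(0)},b^{(0)})|_J+\lambda_1W_j^{(0)}\big)$ for $j\in[2m]$.
\State Draw fresh biases $b_j^{(1)}\sim\cN(0,1)$, shared between twins.
\State From $a^{(2)}=a^{(0)}$, iterate $a^{(t+1)}=a^{(t)}-\eta_t\big(\nabla_aR_n(a^{(t)},W^{(1)},b^{(1)})+\lambda_ta^{(t)}\big)$.
\State \textbf{Return} $\hat y(x)=\hat y(x;a^{(T)},W^{(1)},b^{(1)})$.
\end{algorithmic}
\end{algorithm}

For multi-index models there is a variant, Algorithm~\ref{alg:train}$^+$. After Line~1 it computes $\hat\mu=\E_n[yx]$ and subtracts $\ip{\hat\mu|_J}{x}$ from the labels. It adds this linear function back to the output. All stages of both algorithms use the same $n$ observations.

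\section{Main Results}

In the next two theorems, as in \cite{VE24}, a parameter specified with $\tilde O$ carries a suitably chosen polylogarithmic factor. Section~\ref{sec:quant} gives the choices.

\subsection{Sparse Single-index Models}

Let $r=1$ and write $\sigma^*=\sum_{l\le p}\gamma_l\He_l/l!$. The \emph{information exponent} is $k^\star\coloneqq\min\{l:\gamma_l\ne0\}$.

\begin{theorem}[{\cite[Theorem 5.1]{VE24}}]\label{thm:single}
Fix $q\in[0,2)$, $\alpha\in(0,1)$ and $\varepsilon>0$, and suppose that $\norm{V}_{2,q}^q=\Theta(d^{(1-q/2)\alpha})$. Run Algorithm~\ref{alg:train} with $n=\tilde O(d^{\alpha k^\star})$, $M=\tilde O(d^\alpha)$, $m=\Theta(d^\varepsilon)$, $c=1/\log d$, $T=\tilde O(1)$ and
\[
\eta_1=\tilde O\big(M^{(k^\star-1)/2}\big),\quad\lambda_1=\frac1{\eta_1},\qquad\lambda_t=\tilde O(m),\quad\eta_t=\frac1{\tilde O(m)+\lambda_t}\quad(t\ge2).
\]
For each $\ell\in\mathbb N$ and all large $d$, with probability at least $1-d^{-\ell}$,
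\begin{equation}\label{eq:risk}
\E(\hat y(x)-y)^2-\E\epsilon^2\le\tilde O\Big(\frac1m+\sqrt{\frac Mn}\Big)+o_d(1).
\end{equation}
\end{theorem}

\subsection{Sparse Multi-index Models}

\begin{assumption}\label{asmp}
For $z\sim\cN(0,I_r)$, the matrix $\E[\sigma^*(z)zz^\top]$ is invertible.
\end{assumption}

\begin{theorem}[{\cite[Theorem 5.2]{VE24}}]\label{thm:multi}
Under Assumption~\ref{asmp}, the statement of Theorem~\ref{thm:single} holds for any fixed $r$ and Algorithm~\ref{alg:train}$^+$, with $n=\tilde O(d^{2\alpha})$ and $\eta_1=\tilde O(M)$.
\end{theorem}

\subsection{A Common Quantitative Statement}\label{sec:quant}

We call the two settings SI and MI. Put $k=k^\star$ in SI and $k=2$ in MI.

\begin{theorem}\label{thm:main}
There is a constant $A$, depending only on $p$, with the following property. Let $m$ and $n$ be at most polynomial in $d$, let $M\le d$, and suppose that
\begin{equation}\label{eq:cond}
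L^A\le\rho\le\min\{m,M\},\qquad\norm{V}_{2,q}^q<M(\rho M)^{-q/2},\qquad n\ge L^{2A}M\max\{(\rho M)^{k-1},\rho^2\}.
\end{equation}
Run Algorithm~\ref{alg:train} in SI, or Algorithm~\ref{alg:train}$^+$ in MI, with
\[
c=\frac1L,\qquad\eta_1=\frac1{\lambda_1}=\frac{M^{(k-1)/2}}{L},\qquad\lambda_t=\frac m\rho,\quad\eta_t=\frac1{L^Am+\lambda_t}\quad(t\ge2),\qquad T=\lceil\rho L^{A+2}\rceil .
\]
Then, for large $d$, with probability $1-e^{-\Omega(L^2)}$,
\[
\E(\hat y(x)-y)^2-\E\epsilon^2\le L^A/\rho .
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:single} and~\ref{thm:multi}]
Fix any $B>0$. Take $\rho=L^{A+B}$ and $M=\lceil Cd^\alpha\rho^{q/(2-q)}\rceil$ with a large constant $C$. The first two conditions in \eqref{eq:cond} hold for large $d$, and the least $n$ satisfying the third is $\tilde O(d^{\alpha k})$. The other parameters have the required form.\footnote{In MI our step size is $\sqrt M/L$. It satisfies the stated bound $\tilde O(M)$, and it has the order used in the empirical approximation step of \cite[Appendix F]{VE24}.} The excess risk is at most $L^{-B}=o_d(1)$, and the failure probability is eventually below $d^{-\ell}$.
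\end{proof}

Thus the $o_d(1)$ term in \eqref{eq:risk} can be any negative power of $\log d$, as in the appendix of \cite{VE24}.

\section{Technicalities Around the Proof}\label{sec:tech}

\textbf{First difficulty: the data are reused.} The set $J$, and therefore every neuron, depends on the sample. In \cite{VE24} this is handled by a VC bound for sparse half-spaces, symmetrization for two empirical processes, a covariance bound, and a Rademacher bound for a truncated loss. We draw the Gaussian vectors that define the initialization \emph{before} seeing the data. The algorithm can then encounter only $d^{O(M)}$ half-spaces, and one union bound covers every empirical average it computes (Lemma~\ref{lem:conc}). Up to an additive $1/\rho$, the generalization gap is at most the ridge penalty for every second layer. Hence the norm of the trained layer need not be estimated.

\medskip\noindent
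\textbf{Second difficulty: the sparsity is soft.} In \cite{VE24}, each truncated gradient is shown to estimate the full population gradient. This takes $\ell_q$ bounds for Hermite remainders and a perturbation inequality for hard thresholding. The scores, however, depend only on the norm $\topn{\cdot}$, so the triangle inequality controls them directly. Fewer than $M$ rows of $V$ are heavy, so some light row is selected. Every discarded row has a score no larger than that one, and is therefore light up to a constant (Lemma~\ref{lem:prune}).

\medskip\noindent
\textbf{Third difficulty: the features must span the link.} The construction in \cite{VE24} inverts moment tensors of the spherical initialization. It also divides by a Hermite coefficient of the biased ReLU, which calls for the Carbery--Wright inequality and a grouping of the neurons. We keep that coefficient inside the feature. Up to a linear map and a small error, the trained weights then follow a law on $\R^r$ that does not depend on $d$ (Lemma~\ref{lem:feat}). All we need to know about this law is that its support contains a ball (Lemma~\ref{lem:rep}).

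\section{Discussion}

The guarantee for pruned networks rests on three facts: there are few sparse supports, the scores order the rows of $V$ up to constants, and the trained neurons have a nondegenerate limit law. The sparsity of $V$ enters only through Lemma~\ref{lem:prune}. The rest of the proof applies to any selection rule that satisfies its conclusion and is run before the initialization is drawn. We close with two limitations.
\begin{itemize}
\item We do not optimize the powers of $\log d$. The constant in Lemma~\ref{lem:rep} is not explicit in $p$ and $r$, so letting these grow with $d$ would require a quantitative version of that lemma.
\item Like \cite{VE24}, we rely on isotropic Gaussian inputs, symmetric initialization and a single first-layer step. We make no claim about joint training of the two layers.
\end{itemize}

\begin{thebibliography}{NRWY12}\small
\bibitem[Bar93]{Bar93} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39(3), 1993.
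\bibitem[BES+22]{BES22} J.~Ba, M.~A. Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, and G.~Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. In \emph{NeurIPS}, 2022.
\bibitem[BGJ21]{BGJ21} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem[CWL+25]{CWL25} S.~Chen, B.~Wu, M.~Lu, Z.~Yang, and T.~Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. In \emph{ICLR}, 2025. arXiv:2606.15219.
\bibitem[DeV07]{DeV07} R.~A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 23, 2007.
\bibitem[DLS22]{DLS22} A.~Damian, J.~D. Lee, and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. In \emph{COLT}, 2022. arXiv:2206.15144.
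\bibitem[HPTD15]{HPTD15} S.~Han, J.~Pool, J.~Tran, and W.~Dally. Learning both weights and connections for efficient neural network. In \emph{NeurIPS}, 2015.
\bibitem[LDS89]{LDS89} Y.~LeCun, J.~Denker, and S.~Solla. Optimal brain damage. In \emph{NeurIPS}, 1989.
\bibitem[LLPS93]{LLPS93} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6(6), 1993.
\bibitem[NRWY12]{NRWY12} S.~Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist. Sci.}, 27(4), 2012.
\bibitem[NW94]{NW94} N.~Nisan and A.~Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.}, 49(2), 1994.
\bibitem[RR08]{RR08} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In \emph{NeurIPS}, 2008.
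\bibitem[RWY11]{RWY11} G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57(10), 2011.
\bibitem[SWL23]{SWL23} Z.~Shi, J.~Wei, and Y.~Liang. Provable guarantees for neural networks via gradient feature learning. In \emph{NeurIPS}, 2023. arXiv:2310.12408.
\bibitem[Sz\"o09]{Szo09} B.~Sz\"or\'enyi. Characterizing statistical query learning: Simplified notions and proofs. In \emph{ALT}, 2009.
\bibitem[VE24]{VE24} N.~M. Vural and M.~A. Erdogdu. Pruning is optimal for learning sparse features in high-dimensions. In \emph{COLT}, PMLR 247:4787--4861, 2024. Numbering refers to arXiv:2406.08658.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[YS19]{YS19} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. In \emph{NeurIPS}, 2019.
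\end{thebibliography}

\appendix

\section{Preliminaries for Proofs}

\textbf{Conventions.} Up to the end of Appendix~\ref{app:feature}, the hypotheses of Theorem~\ref{thm:main} are in force and $d$ is large. Define the symmetric invertible $r\times r$ matrix $D$ and the bounded function $\beta$ by
\[
D\coloneqq\begin{cases}\gamma_k/(k-1)!&\text{in SI},\\ \E[\sigma^*(z)zz^\top]&\text{in MI},\end{cases}\qquad\qquad\beta\coloneqq\Phi^{(k-1)} .
\]
Since $r=1$ or $k=2$, the power $\theta^{k-1}$ of a vector $\theta\in\R^r$ makes sense and has norm $\norm{\theta}^{k-1}$. It equals $1$ when $k=1$.

Constants in $O$, $\Omega$ and $\Theta$ may depend on $p$, $r$, $\norm{D^{-1}}$, the noise level, and the polynomial bounds on $m$ and $n$. The coefficients of $\sigma^*$ are $O(1)$ by its normalization. For vectors, $O(\cdot)$ refers to the Euclidean norm. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(L^2)}$. Polynomially many such events hold simultaneously w.o.p.

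We write $X\lesssim Y$ if $X\le L^CY$ for large $d$, where $C$ depends only on $p$, and not on $A$ or $\rho$. Finitely many such exponents occur. We take $A$ larger than all of them and than $3p+4$. Put
\[
\nu\coloneqq(\rho M)^{-1/2},\qquad\delta\coloneqq L^{2p+4}\sqrt{M/n}.
\]
The last condition in \eqref{eq:cond} reads $\sqrt{M/n}\le L^{-A}\min\{\nu^{k-1},1/\rho\}$. It gives
\begin{equation}\label{eq:delta}
\delta\le(c\nu)^{k-1},\qquad\delta\le1/\rho,\qquad\eta_1\delta\le\rho^{-1/2},
\end{equation}
where the third bound follows from the first if $k\ge2$, and from the second if $k=1$.

\medskip\noindent
\textbf{Initialization.} We draw all the randomness of the algorithms in advance, independently of the data. In particular, we draw $\xi_1,\dots,\xi_m\sim\cN(0,I_d)$ and set $W_j^{(0)}=w_j^J$, where $w_j^I\coloneqq\xi_j|_I/\norm{\xi_j|_I}$. The set $J$ is independent of $(\xi_j,a_j^{(0)},b_j^{(0)},b_j^{(1)})_{j\le m}$, and $M\le|J|\le3M$.

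\medskip\noindent
\textbf{Standard inequalities.} We use three concentration inequalities; see \cite[Sections 2.7--2.9 and 6.3]{Ver18}.
\begin{itemize}
\item \emph{Bernstein.} Let $X$ be a product of two variables with sub-Gaussian norm at most $B$, and let $0<s\le1$. The average of $n$ independent copies of $X$ is within $B^2s$ of $\E X$, except with probability $2e^{-\Omega(ns^2)}$.
\item \emph{Gaussian norms.} For a fixed matrix $U$ and a standard Gaussian vector $\xi$, the length $\norm{U\xi}$ is within $t\norm{U}$ of $\norm{U}_F$, except with probability $2e^{-\Omega(t^2)}$.
\item \emph{Bounded differences.} Suppose that a function of $m$ independent variables changes by at most $B/m$ when one variable changes. Then it is within $tB/\sqrt m$ of its mean, except with probability $2e^{-2t^2}$.
\end{itemize}

\section{Hermite Expansion of the Population Gradient}\label{app:hermite}

For $z\sim\cN(0,I_r)$, split the polynomial $F(\theta)\coloneqq\E\sigma^*(z+\theta)$ into homogeneous parts, $F=Q_1+\dots+Q_p$. In SI, $Q_l(\theta)=\gamma_l\theta^l/l!$. In MI, Gaussian integration by parts gives $Q_2(\theta)=\frac12\theta^\top D\theta$. In both settings, $\nabla Q_k(\theta)=D\theta^{k-1}$.

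\begin{lemma}\label{lem:grad}
Let $w$ be a unit vector and $\theta=V^\top w$. For any centered polynomial link of degree at most $p$,
\[
\E\big[yx\one_{H(w,b)}\big]=\sum_{l=1}^pG_l(w,b),\qquad G_l(w,b)\coloneqq\Phi^{(l-1)}(b)\,V\nabla Q_l(\theta)+\Phi^{(l+1)}(b)\,Q_l(\theta)\,w .
\]
\end{lemma}

\begin{proof}
For square-integrable $f$ we have $\E f(x+tw)=\E[f(x)e^{t\ip wx-t^2/2}]$. Hence $\E[f(x)\He_j(\ip wx)]/j!$ is the coefficient of $t^j$ in $\E f(x+tw)$. For $f=\one_{H(w,b)}$ this expectation is $\Phi(b+t)$, so
\[
\one_{H(w,b)}=\sum_{j\ge0}\Phi^{(j)}(b)\,\He_j(\ip wx)/j!\qquad\text{in }L^2 .
\]
Consequently, $\E[f\one_{H(w,b)}]$ is obtained from $\E f(x+tw)$ by replacing each $t^j$ with $\Phi^{(j)}(b)$. For $f(x)=\sigma^*(V^\top x)x$, integration by parts gives
\[
\E f(x+tw)=V\nabla F(t\theta)+tF(t\theta)w=\sum_{l=1}^p\big(t^{l-1}V\nabla Q_l(\theta)+t^{l+1}Q_l(\theta)w\big).\qedhere
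\]
\end{proof}

The derivatives of $\Phi$ are bounded and $\norm\theta\le1$. So, uniformly in $w$ and $b$,
\begin{equation}\label{eq:lead}
G_k(w,b)=\beta(b)\,VD\theta^{k-1}+O(\norm\theta^k),\qquad G_l(w,b)=O(\norm\theta^k)\quad\text{for }l>k .
\end{equation}

\section{Concentration Bound for Empirical Averages}

Let $\mathcal H$ consist of $\R^d$, the half-spaces $H(\pm\tilde e_i,b_j')$, and the half-spaces $H(w_j^I,b_j^{(0)})$, for $i\le d$, $j\le m$ and $1\le|I|\le3M$. This family is independent of the data and has $d^{O(M)}$ members. Consider also the following class of functions of $(x,y)$:
\[
\mathcal G\coloneqq\{y\}\cup\big\{\phi(\ip ux+t):\ \norm u_0\le3M,\ \norm u\le1,\ |t|\le1\big\}.
\]
For $f$ in the span of $\mathcal G$, let $\gauge f$ be the infimum of $\sum_i|c_i|$ over all finite expansions $f=\sum_ic_if_i$ with $f_i\in\mathcal G$. The ReLU is positively homogeneous and $s=\phi(s)-\phi(-s)$. Thus, for $3M$-sparse $u$,
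\begin{equation}\label{eq:gauge}
\gauge{\phi(\ip ux+t)}\le\norm u+|t|,\qquad\gauge{\ip ux}\le2\norm u .
\end{equation}

\begin{lemma}\label{lem:conc}
W.o.p., for all $f,f'$ in the span of $\mathcal G$, all $H\in\mathcal H$ and all $|I|\le3M$,
\begin{align}
\big|(\E_n-\E)[ff'\one_H]\big|&\le\delta\,\gauge f\gauge{f'},\label{eq:conc}\\
\big\|(\E_n-\E)[fx\one_H]\big|_I\big\|&\le2\delta\,\gauge f .\label{eq:vec}
\end{align}
\end{lemma}

\begin{proof}
The bound \eqref{eq:vec} follows from \eqref{eq:conc} by taking $f'=\ip ux$ for unit vectors $u$ supported on $I$. By bilinearity, it suffices to prove \eqref{eq:conc} for $f,f'\in\mathcal G$. We condition on $\mathcal H$.

Give each $f\in\mathcal G$ a surrogate $\bar f$. For $y$, it is $y\one\{|y|\le L^{p+1}\}$. For a neuron, it is obtained by rounding each entry of $(u,t)$ toward zero to a multiple of $1/(nd)$. There are $d^{O(M)}$ surrogates, each with $L^2$ norm $O(1)$ and sub-Gaussian norm $O(L^{p+1})$.

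The event $|y|>L^{p+1}$ requires $\norm{V^\top x}>L$ or $|\epsilon|>L$, so it has probability $e^{-\Omega(L^2)}$. Also, $\E y^4=O(1)$. Rounding changes a neuron by at most $(1+\sqrt d\norm x)/(nd)$, and w.o.p.\ every sample point has $\norm{x}\le2\sqrt d$. Hence w.o.p.\ all differences $f-\bar f$ have norm $O(1/n)$ in both $L^2(\E)$ and $L^2(\E_n)$.

Apply Bernstein's inequality with $s=L\sqrt{M/n}$. For each triple $(\bar f,\bar f',H)$,
\[
\big|(\E_n-\E)[\bar f\bar f'\one_H]\big|=O\big(L^{2p+3}\sqrt{M/n}\big)\le\delta/2,
\]
except with probability $2e^{-\Omega(ML^2)}$. There are only $e^{O(ML)}$ triples, so w.o.p.\ this holds for all of them. In particular, $\E_n\bar f^2=O(1)$. By Cauchy--Schwarz, passing from the surrogates back to $f,f'$ costs $O(1/n)\le\delta/2$.
\end{proof}

From now on we work on this event. Since the bounds are uniform, $f$, $f'$, $H$ and $I$ may depend on the data.

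\section{Guarantee for the Pruning Step}

\begin{lemma}\label{lem:prune}
W.o.p., $\norm{V|_{J^c}}_F^2=O(1/\rho)$.
\end{lemma}

\begin{proof}
Let $\nu_i=\norm{V_{i*}}\le1$. The second condition in \eqref{eq:cond} reads $\norm V_{2,q}^q<M\nu^q$. So the set $I=\{i:\nu_i>\nu\}$ of heavy rows has fewer than $M$ elements, and for every $K\ge1$,
\begin{equation}\label{eq:light}
\sum_{i:\,\nu_i\le K\nu}\nu_i^2\le(K\nu)^{2-q}M\nu^q\le K^2/\rho .
\end{equation}
Taking $K=1$ gives, for all $u\in\R^r$,
\begin{equation}\label{eq:iso}
\norm u^2\ge\topn{Vu}^2\ge\norm{(Vu)|_I}^2\ge(1-1/\rho)\norm u^2 .
\end{equation}

Fix the sign $\pm$ to be that of $(-1)^k$. Since $G_l(-w,b)=(-1)^{l-1}G_l(w,b)$, the population version of $g^\pm$ is the sum of the $G_l$ with $l\equiv k\pmod2$. No term with $l<k$ survives: in SI these terms vanish, and in MI the index $l=1$ has the wrong parity. By \eqref{eq:lead} and \eqref{eq:vec}, for all $i$ and $j$,
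\begin{equation}\label{eq:probe}
\big\|g^\pm(\tilde e_i,b_j')-\beta(b_j')\,VD(cV_{i*})^{k-1}\big\|_{(M)}\le O\big((c\nu_i)^k\big)+2\delta .
\end{equation}

\emph{The case $k\ge2$.} By bounded differences, $\frac1m\sum_j\beta(b_j')^2=\Theta(1)$ w.o.p. By \eqref{eq:iso}, we have $\topn{VD(cV_{i*})^{k-1}}=\Theta((c\nu_i)^{k-1})$. Apply the triangle inequality to \eqref{eq:probe}, in root mean square over $j$. The term $O((c\nu_i)^k)$ is absorbed because $c\to0$, and $\delta\le(c\nu)^{k-1}$. So, for a constant $C$ and all $i$,
\[
C^{-1}\nu_i^{k-1}-2\nu^{k-1}\le S_i^\pm/c^{k-1}\le C\nu_i^{k-1}+2\nu^{k-1}.
\]
Since $|J_\pm|=M>|I|$, some selected index lies outside $I$. Its score is at most $(C+2)(c\nu)^{k-1}$, and no index $i\notin J$ has a larger score. Hence $\nu_i=O(\nu)$ for all $i\notin J$, and \eqref{eq:light} gives the claim.

\emph{The case $k=1$.} Now $V$ is a unit vector. W.o.p.\ Line~3 finds some $b_j'\ge0$, and then $\beta(b_j')\ge1/2$. Let $\hat v=g^-(\tilde e_d,b_j')/(\beta(b_j')D)$. As $\nu_d=0$, \eqref{eq:probe} gives $\topn{\hat v-V}=O(\delta)$. Using \eqref{eq:iso} and $\delta\le1/\rho$,
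\[
\norm{V|_{J_0}}\ge\norm{\hat v|_{J_0}}-O(\delta)=\topn{\hat v}-O(\delta)\ge\topn V-O(\delta)\ge1-O(1/\rho).
\]
Therefore $\norm{V|_{J^c}}^2\le1-\norm{V|_{J_0}}^2=O(1/\rho)$.
\end{proof}

\section{Feature Learning}\label{app:feature}

In SI, put $\mu=\hat\mu=0$ and $\sigma=\sigma^*$. In MI, put $\mu=\E[yx]=V\nabla Q_1$ and $\sigma=\sigma^*-Q_1$. In both settings $\E\sigma(z+\theta)=\sum_{l\ge k}Q_l(\theta)$, and the network is trained on the label
\begin{equation}\label{eq:label}
y'\coloneqq y-\ip{\hat\mu|_J}x=\sigma(V^\top x)+\epsilon+\ip{\mu|_{J^c}}x+\ip{(\mu-\hat\mu)|_J}x .
\end{equation}
Lemma~\ref{lem:prune}, \eqref{eq:vec} and \eqref{eq:gauge} give, in turn,
\begin{equation}\label{eq:mu}
\norm{\mu|_{J^c}}=O(\rho^{-1/2}),\qquad\norm{(\mu-\hat\mu)|_J}\le2\delta,\qquad\gauge{y'}=O(1).
\end{equation}

\subsection{The First Gradient Step}

For $j\le m$, define
\[
z_j\coloneqq V^\top\xi_j\sim\cN(0,I_r),\qquad u_j\coloneqq a_j^{(0)}\beta(b_j^{(0)})\,z_j^{k-1},\qquad\kappa\coloneqq\eta_1|J|^{-(k-1)/2}=\Theta(1/L).
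\]
The pairs $(u_j,b_j^{(1)})$ are i.i.d.\ and independent of $J$. Their law depends only on $k$ and $r$.

\begin{lemma}\label{lem:feat}
W.o.p., $\norm{W_j^{(1)}-\kappa VDu_j}\lesssim\rho^{-1/2}$ for all $j\le m$, and $\norm{W_j^{(1)}}+|b_j^{(1)}|\lesssim1$ for all $j\le2m$.
\end{lemma}

\begin{proof}
Let $H_j=H(w_j^J,b_j^{(0)})\in\mathcal H$ and $\theta_j=V^\top w_j^J$. Since $\lambda_1=1/\eta_1$,
\[
W_j^{(1)}=\eta_1a_j^{(0)}\,\E_n[y'x\one_{H_j}]\big|_J .
\]
By \eqref{eq:vec}, replacing $\E_n$ with $\E$ costs $O(\eta_1\delta)$. Now insert \eqref{eq:label}. The vector $x|_J\one_{H_j}$ is a function of $x|_J$, so $\epsilon$ and $\ip{\mu|_{J^c}}x$ contribute nothing. The last term of \eqref{eq:label} contributes $O(\eta_1\delta)$ by Cauchy--Schwarz. Lemma~\ref{lem:grad} for the link $\sigma$ and \eqref{eq:lead} then give
\begin{equation}\label{eq:step}
W_j^{(1)}=\kappa\,a_j^{(0)}\beta(b_j^{(0)})\,V|_J\,D\big(\sqrt{|J|}\,\theta_j\big)^{k-1}+O\big(\eta_1\norm{\theta_j}^k+\eta_1\delta\big).
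\end{equation}
Conditionally on $J$, the Gaussian norm inequality shows that w.o.p., for all $j$,
\[
\norm{z_j}+|b_j^{(1)}|=O(L),\qquad\norm{V^\top(\xi_j|_{J^c})}=O(L\norm{V|_{J^c}}_F),\qquad\norm{\xi_j|_J}=\sqrt{|J|}+O(L).
\]
Since $\norm{V|_{J^c}}_F=O(\rho^{-1/2})$ and $|J|\ge\rho$, it follows that
\[
\sqrt{|J|}\,\theta_j=\frac{\sqrt{|J|}}{\norm{\xi_j|_J}}\big(z_j-V^\top(\xi_j|_{J^c})\big)=z_j+O(L^2\rho^{-1/2}).
\]
In particular $\eta_1\norm{\theta_j}^k\lesssim M^{-1/2}$, so by \eqref{eq:delta} the remainder in \eqref{eq:step} is $\lesssim\rho^{-1/2}$. In the main term, replacing $\sqrt{|J|}\,\theta_j$ with $z_j$ and $V|_J$ with $V$ also costs $\lesssim\rho^{-1/2}$. This proves the first claim. The second follows because $\norm{u_j}\lesssim1$ and twins have opposite weights after the step.
\end{proof}

\subsection{Approximation of the Target}

Let $(u,b)$ have the law of $(u_1,b_1^{(1)})$, so that $b\sim\cN(0,1)$ is independent of $u$. The support of $u$ contains the unit ball. Indeed, for $k=1$ the variable $u$ is uniform on $[-1,1]$. For $k\ge2$, the vector $a_1^{(0)}z_1^{k-1}$ has full support, and the independent factor $\beta(b_1^{(0)})$ is almost surely nonzero.

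\begin{lemma}\label{lem:rep}
For every polynomial $P$ on $\R^r$ of degree at most $p$, there is a bounded function $h$, supported on $\{\norm u\le1,\ |b|\le2\}$, such that
\[
P(z)=\E_{u,b}\big[h(u,b)\,\phi(\ip uz+b)\big]\qquad\text{whenever }\norm z\le1 .
\]
One can take $\norm h_\infty$ to be at most $C_{p,r}$ times the largest absolute coefficient of $P$.
\end{lemma}

\begin{proof}
The polynomials of degree at most $p$ that have such a representation form a linear space $\mathcal S$. This space is finite-dimensional, and therefore closed.

Fix $0\le l\le p$. Take a smooth $\psi$, supported on $[-2,2]$, with $\psi(t)=t^l$ on $[-1,1]$. Taylor's formula gives $\psi(t)=\int\psi''(-b)\phi(t+b)\,db$. Let $U$ be a small ball inside the unit ball, with center $v$. Then
\[
h(u,b)=\frac{\one\{u\in U\}}{\Prob(u\in U)}\cdot\frac{\psi''(-b)}{\Phi'(b)}
\]
represents the polynomial $\E[\ip uz^l\mid u\in U]$. Shrinking $U$ shows that $\ip vz^l\in\mathcal S$ whenever $\norm v<1$. Derivatives in $v$ are limits of difference quotients, so they also lie in $\mathcal S$. The derivatives of order $l$ are $l!$ times the monomials of degree $l$. Hence $\mathcal S$ contains every monomial of degree at most $p$. Fix one $h$ for each monomial and extend linearly.
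\end{proof}

Write $f_a(x)\coloneqq\hat y(x;a,W^{(1)},b^{(1)})$, $\cR(a)\coloneqq\E(y'-f_a)^2$ and $\cR_n(a)\coloneqq\E_n(y'-f_a)^2$. In both settings, the returned predictor satisfies $\E(\hat y(x)-y)^2=\cR(a^{(T)})$.

\begin{lemma}\label{lem:approx}
W.o.p., there is $\hat a\in\R^{2m}$ with $\norm{\hat a}^2\lesssim1/m$ and $\cR(\hat a)-\E\epsilon^2\lesssim1/\rho$.
\end{lemma}

\begin{proof}
Condition on $J$, which fixes $\kappa$. The polynomial $P(z)=\sigma((\kappa D)^{-1}z)$ has coefficients $O(L^p)$. Let $h=O(L^p)$ represent it as in Lemma~\ref{lem:rep}, and define
\[
\psi_j(z)\coloneqq h(u_j,b_j^{(1)})\,\phi\big(\ip{u_j}{\kappa Dz}+b_j^{(1)}\big),\qquad j\le m .
\]
These are i.i.d.\ elements of $L^2(\cN(0,I_r))$, and $|\psi_j(z)|\le O(L^p)(1+\norm z)$. Their mean $\bar\psi$ equals $\sigma$ on $\{\norm{\kappa Dz}\le1\}$. The complement of this set has Gaussian measure $e^{-\Omega(L^2)}$, so $\norm{\bar\psi-\sigma}_{L^2}=e^{-\Omega(L^2)}$ by Cauchy--Schwarz.

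By independence, $\norm{\frac1m\sum_j\psi_j-\bar\psi}_{L^2}$ has second moment $O(L^{2p}/m)$. It changes by $O(L^p/m)$ when one $\psi_j$ changes. Bounded differences with $t=L$ therefore gives, w.o.p.,
\[
\Big\|\frac1m\sum_{j\le m}\psi_j-\sigma\Big\|_{L^2}\lesssim m^{-1/2}\le\rho^{-1/2}.
\]

Set $\hat a_j=h(u_j,b_j^{(1)})/m$ for $j\le m$, and $\hat a_j=0$ otherwise. Then $\norm{\hat a}^2\lesssim1/m$ and $\norm{\hat a}_1\lesssim1$. Since $\phi$ is $1$-Lipschitz and $D$ is symmetric, Lemma~\ref{lem:feat} gives
\[
\Big\|f_{\hat a}-\frac1m\sum_{j\le m}\psi_j(V^\top x)\Big\|_{L^2}\le\sum_{j\le m}|\hat a_j|\,\norm{W_j^{(1)}-\kappa VDu_j}\lesssim\rho^{-1/2}.
\]
Finally, $\norm{y'-\epsilon-\sigma(V^\top x)}_{L^2}=O(\rho^{-1/2})$ by \eqref{eq:label} and \eqref{eq:mu}. Adding the three bounds, we obtain $\cR(\hat a)-\E\epsilon^2=\norm{y'-\epsilon-f_{\hat a}}_{L^2}^2\lesssim1/\rho$.
\end{proof}

\subsection{Main Result}

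\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the intersection of the events above. Let $\lambda=m/\rho$ and $\mathcal L(a)\coloneqq\cR_n(a)+\lambda\norm a^2$.

\emph{Generalization.} Every $W_j^{(1)}$ is supported on $J$. By \eqref{eq:gauge}, \eqref{eq:mu} and Lemma~\ref{lem:feat}, we have $\gauge{y'-f_a}\lesssim1+\norm a_1$. So \eqref{eq:conc} gives $|\cR_n(a)-\cR(a)|\lesssim\sqrt{M/n}\,(1+m\norm a^2)$. As $\sqrt{M/n}\le L^{-A}/\rho$,
\begin{equation}\label{eq:gap}
|\cR_n(a)-\cR(a)|\le1/\rho+\lambda\norm a^2\qquad\text{for all }a\in\R^{2m}.
\end{equation}

\emph{Optimization.} Line~5 of Algorithm~\ref{alg:train} is gradient descent on the quadratic $\mathcal L/2$. Its Hessian is $\lambda I$ plus the empirical Gram matrix of the $2m$ neurons. By \eqref{eq:conc} and Lemma~\ref{lem:feat}, this Gram matrix has trace $\lesssim m$. The eigenvalues of the Hessian thus lie in $[\lambda,\lambda+L^Am]$, and each step multiplies $\mathcal L-\min\mathcal L$ by at most $1-\eta_t\lambda=1-1/(1+\rho L^A)$. The same bounds give $\mathcal L(a^{(0)})=d^{O(1)}$. Hence
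\[
\mathcal L(a^{(T)})-\min\mathcal L\le d^{O(1)}e^{-\Omega(L^2)}\le1/\rho .
\]

\emph{Conclusion.} Apply \eqref{eq:gap} to $a^{(T)}$ and to the vector $\hat a$ of Lemma~\ref{lem:approx}:
\[
\cR(a^{(T)})\le\mathcal L(a^{(T)})+\frac1\rho\le\mathcal L(\hat a)+\frac2\rho\le\cR(\hat a)+2\lambda\norm{\hat a}^2+\frac3\rho .
\]
Since $\lambda\norm{\hat a}^2\lesssim1/\rho$, we get $\cR(a^{(T)})-\E\epsilon^2\lesssim1/\rho$. By the choice of $A$, the excess risk is at most $L^A/\rho$.
\end{proof}

\section{Lower Bounds for CSQ Methods}\label{app:csq}

\begin{proof}[Proof of Theorem~\ref{thm:csq}]
Let $s$ be the largest power of two not exceeding $d^{\alpha\wedge\frac12}/r$, and let $t=\lceil\log d\rceil<s$. There are $s^{t+1}$ polynomials $P$ of degree at most $t$ over the field $\mathbb F_s$. For each, let $v_P\in\R^{s^2}$ be $s^{-1/2}$ times the indicator of the graph of $P$. Distinct graphs share at most $t$ points, so $0\le\ip{v_P}{v_{P'}}\le t/s$ for $P\ne P'$.

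Let the columns of $V_P\in\R^{d\times r}$ be copies of $v_P$ on disjoint blocks of coordinates; they fit because $rs^2\le d$. Then $V_P^\top V_P=I_r$ and $\norm{V_P}_{2,q}^q=r^{q/2}(rs)^{1-q/2}$. Since $rs\le d^\alpha$, the matrix $V_P$ defines a target $f_P\in\mathcal F_{r,k}$. For unit vectors $v$ and $v'$, we have $\E[\He_k(\ip vx)\He_k(\ip{v'}x)]=k!\ip v{v'}^k$. Thus
\[
\E f_P^2=1,\qquad\E[f_Pf_{P'}]=\ip{v_P}{v_{P'}}^k\le\omega\coloneqq(t/s)^k\quad(P\ne P').
\]
Suppose that $\norm h_{L^2}\le1$ and that $K$ of the targets satisfy $\E[hf_P]>\sqrt{2\omega}$. Cauchy--Schwarz applied to their sum gives $2\omega K^2\le K+\omega K^2$, so $K\le1/\omega$.

If $\tau<\sqrt{2\omega}$, the first alternative of the theorem holds. Otherwise, let the oracle answer $0$ whenever this is allowed, and consider the run in which all $N$ answers are $0$. Each answer is invalid for at most $2/\omega$ targets. Let $\hat f$ be the output of this run. If $\norm{\hat f-f_P}_{L^2}^2\le\varepsilon_0$, then the correlation of $\hat f/\norm{\hat f}_{L^2}$ with $f_P$ is at least $\sqrt{1-\varepsilon_0}$, or at least $1-\varepsilon_0/2$ in the unit-norm case. This exceeds $\sqrt{2\omega}$ for large $d$, so it happens for at most $1/\omega$ targets.

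The algorithm therefore succeeds on at most $(2N+1)/\omega$ of the $s^{t+1}$ targets. For a randomized algorithm, this holds for every value of its seed. Success with constant probability on every target thus forces $2N+1=\Omega(\omega s^{t+1})=d^{\Omega(\log d)}$.
\end{proof}

\end{document}
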